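\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{QRAP-NonSep-GBC}
\DeclareMathOperator{\clip}{clip}

\title{Quadratic nonseparable resource allocation with generalized bound constraints: a short proof and a linear-time algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of a resource over $n$ activities that are partitioned into subsets, with quadratic costs and two-sided bounds on both the individual amounts and the subset totals. The cost of a subset total may be concave, as long as the whole objective is strictly convex. Schoot Uiterkamp, Gerards, and Hurink showed that this problem can be solved in $O(n\log n)$ time, and in $O(n\log C)$ time if all subsets have size $C$. We give a short, self-contained proof of both bounds. It describes each subset by a local price, in terms of which the allocation and the multiplier of the resource constraint are both explicit. Replacing the one sorting step by a nested median search improves the bound to $O(n)$ for arbitrary subset sizes.
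\end{abstract}

\section{Introduction}
\label{sec_intro}

Dividing a fixed amount of a resource over competing activities at minimum cost is a classical task in operations research (see the survey \cite{Patriksson2008}). With quadratic costs, the basic model reads
\begin{equation*}
\text{QRAP}: \ \min_{x\in\RR^n} \ \sum_{i=1}^n \left(\frac12 a_i x_i^2 + b_i x_i\right)
\quad \text{s.t.} \quad \sum_{i=1}^n x_i = R, \quad l \le x \le u,
\end{equation*}
where $a\in\RR^n_{>0}$, $b,l,u\in\RR^n$, and $R\in\RR$.

This article concerns an extension in which the index set $\cN:=\{1,\ldots,n\}$ is partitioned into nonempty subsets $\cN_j$ of size $n_j$, $j\in\cM:=\{1,\ldots,m\}$. Each subset total has its own cost and bounds, given by $w,L,U\in\RR^m$:
\begin{subequations}
\begin{align}
\text{\Prob}: \ \min_{x\in\RR^n} \ & f(x):=\sum_{j=1}^m \frac12 w_j\Bigg(\sum_{i\in\cN_j}x_i\Bigg)^2+\sum_{i=1}^n\left(\frac12 a_i x_i^2+b_i x_i\right) \\
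\text{s.t. } & \sum_{i=1}^n x_i=R, \label{eq_resource}\\
& L_j\le\sum_{i\in\cN_j}x_i\le U_j,\quad j\in\cM, \label{eq_gbc}\\
& l_i\le x_i\le u_i,\quad i\in\cN. \label{eq_box}
\end{align}
\end{subequations}
The weights $w_j$ may be negative. The problem was introduced by Schoot Uiterkamp, Gerards, and Hurink \cite{SGH2020} to schedule the charging of electric vehicles.

Problem QRAP can be solved in $O(n\log n)$ time by sorting \cite{Helgason1980} and in $O(n)$ time by median search \cite{Brucker1984,Kiwiel2008}. Linear time also suffices in the presence of generalized upper bounds \cite{Hochbaum1995} and for several other separable quadratic programs \cite{Megiddo1993}. For $w\ge0$, Problem \Prob{} is a convex quadratic flow problem on a series-parallel network, to which \cite{Tamir1993} applies. The main result of \cite[Theorems 1--3]{SGH2020} is that all strictly convex instances, whatever the signs of the weights, can be solved in $O(n\log n)$ time, and in $O(n\log C)$ time if every subset has size $C$. The journal version \cite{SGH2022} also reports $O(n\log n)$ time in general and linear time for a fixed subset size. We know of no other derivation of this result. Our comparisons and statement numbers refer to \cite{SGH2020}.

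We prove this result by choosing a different parameter. The analysis in \cite{SGH2020} follows the allocation as a function of the multiplier $\lambda$ of Constraint~\eqref{eq_resource}, a function that is defined only implicitly. We instead write both the allocation within a subset and $\lambda$ as explicit piecewise linear functions of a local price. What remains is one monotone equation in one unknown. Apart from sorting and linear-time median finding \cite{Blum1973}, everything we use is proved below. As usual, running times count arithmetic operations and comparisons.

Several ingredients come from earlier work. The formula~\eqref{eq_xi} and the search in Lemma~\ref{lemma_root} are the standard tools for QRAP \cite{Helgason1980,Brucker1984}. The convexity criterion and the tightened variable bounds are those of \cite{SGH2020}, where the latter build on \cite{Hochbaum1994}. A quadratic term that is diagonal plus or minus rank one is known to reduce to a monotone scalar equation: see Becker and Fadili \cite{Becker2012} for the plus sign and Becker, Fadili, and Ochs \cite{Becker2019} for both signs. For one subset and one fixed $\lambda$, our equation~\eqref{eq_local} is an instance of theirs. We exploit that $\lambda$ appears only as its right-hand side, so that one function per subset serves all multipliers at once. Combining such functions is in the spirit of the series-parallel approach of \cite{Tamir1993}. Finally, our second algorithm prunes at a weighted median of medians, an idea from selection algorithms \cite{Johnson1978}. Medians, a weighted median, and an inner breakpoint search are also the components of a recent linear-time projection onto the $\ell_{1,\infty}$ ball \cite{L1inf}.

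Section~\ref{sec_mot} explains why negative weights matter and why the change of parameter helps. Section~\ref{sec_analysis} establishes optimality and monotonicity, and Section~\ref{sec_sol} turns these facts into a solution approach. Section~\ref{sec_alg} gives the algorithms with their complexity, and Section~\ref{sec_concl} concludes. In brief, we contribute:
\begin{enumerate}
\item a short proof of the $O(n\log n)$ and $O(n\log C)$ bounds for all strictly convex instances, including degenerate ones (Theorem~\ref{th_sort});
\item an improvement of both bounds to $O(n)$, on which the first proof does not depend (Theorem~\ref{th_linear}).
\end{enumerate}

\section{Motivation}
\label{sec_mot}

In the charging model of \cite{SGH2020}, a subset consists of the three phases of the electricity network during one time interval. Penalizing peak consumption with weight $W_1>0$ and unbalance between the phases with weight $W_2>0$ leads to $a_i=3W_2$ and $w_j=2W_1-W_2$. The objective is always strictly convex, but $w_j$ is negative once $W_2>2W_1$. Algorithms for convex cost flows then no longer apply directly.

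To cover this case, the proof in \cite{SGH2020} first removes Constraint~\eqref{eq_gbc} by an exchange argument (Lemma~2 there). From the Karush-Kuhn-Tucker conditions it then deduces that the allocation is monotone in $\lambda$ (Lemmas~3 and~4 and two corollaries), that the bound multipliers vanish at the breakpoints (Lemma~5), and in which order the breakpoints occur (Lemma~6). Lastly, it solves a linear system for the variables that lie strictly between their bounds.

These steps can be bypassed. With the sign of $\lambda$ chosen so that it is a marginal cost, the variables of a subset with total $y_j$ feel $\lambda$ and the nonseparable term only through the \emph{local price} $t=\lambda-w_jy_j$. Given $t$, they take the values they would take in a separable problem. These values determine $y_j$, and then $\lambda=t+w_jy_j$ can simply be read off.

\section{Analysis}
\label{sec_analysis}

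We first restate strict convexity as a condition on slopes (Section~\ref{sec_convex}). We then define the allocation that belongs to a local price (Section~\ref{sec_elim}) and determine which prices are optimal (Section~\ref{sec_opt}). Throughout, \emph{piecewise linear} means continuous on $\RR$ with finitely many affine pieces, and we write
\begin{equation*}
A_j:=\sum_{i\in\cN_j}\frac1{a_i},\qquad t^+:=\max(t,0),\qquad \clip(t;p,q):=\min(\max(t,p),q)\quad\text{for } p\le q.
\end{equation*}

\subsection{Strictly convex instances}
\label{sec_convex}

The following criterion is Lemma~1 of \cite{SGH2020}, which is proved there with determinants.

\begin{lemma}
\label{lemma_convex}
The function $f$ is strictly convex if and only if $1+w_jA_j>0$ for all $j\in\cM$.
\end{lemma}
\begin{proof}
The Hessian of $f$ is block diagonal, and block $j$ has the quadratic form $w_j(\sum v_i)^2+\sum a_iv_i^2$, with sums over $\cN_j$. At $v_i=1/a_i$ this equals $A_j(1+w_jA_j)$, so the condition is necessary. By Cauchy-Schwarz, $(\sum v_i)^2\le A_j\sum a_iv_i^2$. Hence the form is at least $\min(1,1+w_jA_j)\sum a_iv_i^2$, so the condition is sufficient.
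\end{proof}

From now on, $f$ is strictly convex. Since $1+w_j\sigma$ is affine in $\sigma$ and positive at $\sigma=0$ and $\sigma=A_j$, we obtain:
\begin{property}
\label{prop_slope}
$1+w_j\sigma>0$ for all $j\in\cM$ and $\sigma\in[0,A_j]$.
\end{property}

\subsection{Constraint elimination}
\label{sec_elim}

Replace $L_j$ by $\max(L_j,\sum_{i\in\cN_j}l_i)$ and $U_j$ by $\min(U_j,\sum_{i\in\cN_j}u_i)$, which leaves the feasible set unchanged. The instance is infeasible unless
\begin{equation}
\label{eq_feasible}
l\le u,\qquad L\le U,\qquad \sum_{j=1}^mL_j\le R\le\sum_{j=1}^mU_j,
\end{equation}
so we assume these inequalities. For $i\in\cN$, let
\begin{equation}
\label{eq_xi}
\xi_i(t):=\clip\left(\frac{t-b_i}{a_i};\,l_i,u_i\right).
\end{equation}
The function $\sum_{i\in\cN_j}\xi_i$ is nondecreasing and takes every value from $\sum_{i\in\cN_j}l_i$ to $\sum_{i\in\cN_j}u_i$. We can therefore choose prices $\underline t_j\le\bar t_j$, equal if $L_j=U_j$, with
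\begin{equation}
\label{eq_ends}
\sum_{i\in\cN_j}\xi_i(\underline t_j)=L_j,\qquad \sum_{i\in\cN_j}\xi_i(\bar t_j)=U_j.
\end{equation}
The allocation of subset $j$ at local price $t$ and its total are defined by
\begin{equation}
\label{eq_x}
x_i(t):=\xi_i\big(\clip(t;\underline t_j,\bar t_j)\big),\quad i\in\cN_j,\qquad\qquad y_j(t):=\sum_{i\in\cN_j}x_i(t).
\end{equation}
By construction, this allocation satisfies Constraints~\eqref{eq_gbc} and~\eqref{eq_box} for every $t$. Because the nondecreasing function $\xi_i$ commutes with $\min$ and $\max$, and $[\xi_i(\underline t_j),\xi_i(\bar t_j)]\subseteq[l_i,u_i]$, we also have
\begin{equation}
\label{eq_tight}
x_i(t)=\clip\left(\frac{t-b_i}{a_i};\,\xi_i(\underline t_j),\xi_i(\bar t_j)\right).
\end{equation}
Thus $y_j$ is piecewise linear with all slopes in $[0,A_j]$.

\subsection{Optimality and monotonicity}
\label{sec_opt}

The next lemma says that local prices are optimal if they agree on $\lambda$ and use up the resource.

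\begin{lemma}
\label{lemma_opt}
Suppose that $\lambda,t_1,\ldots,t_m\in\RR$ satisfy $\sum_{j=1}^my_j(t_j)=R$ and
\begin{equation}
\label{eq_local}
t_j+w_jy_j(t_j)=\lambda,\quad j\in\cM.
\end{equation}
Then $x^*_i:=x_i(t_j)$, $j\in\cM$, $i\in\cN_j$, is the optimal solution to Problem \Prob.
\end{lemma}
\begin{proof}
The point $x^*$ is feasible. Put $s_j:=\clip(t_j;\underline t_j,\bar t_j)$, so that $x_i^*=\xi_i(s_j)$ for $i\in\cN_j$. By~\eqref{eq_local}, the $i$th partial derivative of $f$ at $x^*$ is $a_ix_i^*+b_i+\lambda-t_j$. Hence, for every feasible $z$,
\begin{align*}
\nabla f(x^*)^\top(z-x^*)={}&\sum_{j=1}^m\sum_{i\in\cN_j}(a_ix_i^*+b_i-s_j)(z_i-x_i^*)\\
&+\sum_{j=1}^m(s_j-t_j)\Bigg(\sum_{i\in\cN_j}z_i-y_j(t_j)\Bigg)+\lambda\sum_{i=1}^n(z_i-x_i^*).
\end{align*}
By~\eqref{eq_xi}, the factor $a_ix_i^*+b_i-s_j$ is positive only if $x_i^*=l_i$ and negative only if $x_i^*=u_i$. By~\eqref{eq_ends}, the factor $s_j-t_j$ is positive only if $y_j(t_j)=L_j$ and negative only if $y_j(t_j)=U_j$. So every term of the first two sums is nonnegative, and the last sum is $R-R=0$. Strict convexity now gives $f(z)>f(x^*)$ for $z\ne x^*$.
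\end{proof}

Passing from $t$ to $\lambda$ applies the shear $(t,y)\mapsto(t+w_jy,y)$ to the graph of $y_j$. Property~\ref{prop_slope} ensures that the result is again the graph of a nondecreasing function.

\begin{lemma}
\label{lemma_shear}
Let $y_j$ be any piecewise linear function with slopes in $[0,A_j]$. Then $\varphi_j(t):=t+w_jy_j(t)$ is an increasing bijection of $\RR$, and $g_j:=y_j\circ\varphi_j^{-1}$ is piecewise linear and nondecreasing. If $y_j(t)=c+\sigma t$ on a piece $I$, then
\begin{equation}
\label{eq_piece}
g_j(\lambda)=\frac{c+\sigma\lambda}{1+w_j\sigma},\quad\lambda\in\varphi_j(I).
\end{equation}
\end{lemma}
\begin{proof}
The finitely many slopes $1+w_j\sigma$ of $\varphi_j$ are positive by Property~\ref{prop_slope}. So $\varphi_j$ has an increasing piecewise linear inverse on $\RR$, which gives the first two claims. For $\lambda=\varphi_j(t)$ with $t\in I$, we have $g_j(\lambda)=c+\sigma t=c+\sigma(\lambda-w_jg_j(\lambda))$, which is~\eqref{eq_piece}.
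\end{proof}

\section{Solution approach}
\label{sec_sol}

Section~\ref{sec_outline} reduces the problem to scalar equations, and Section~\ref{sec_comput} provides one routine that solves all of them.

\subsection{Outline}
\label{sec_outline}

Apply Lemma~\ref{lemma_shear} to the functions $y_j$ in~\eqref{eq_x} and let $G:=\sum_{j=1}^mg_j$. This function is continuous and nondecreasing. It equals $\sum_jL_j$ for sufficiently small $\lambda$ and $\sum_jU_j$ for sufficiently large $\lambda$, so by~\eqref{eq_feasible} it attains the value $R$. By Lemma~\ref{lemma_opt}, the following steps therefore solve Problem \Prob:
\begin{enumerate}
\item Tighten $L$ and $U$, and report infeasibility if~\eqref{eq_feasible} fails. Otherwise, solve~\eqref{eq_ends} and set up the functions $y_j$ by~\eqref{eq_tight}.
\item Find any $\lambda^*$ with $G(\lambda^*)=R$.
\item For each $j\in\cM$, solve $\varphi_j(t_j)=\lambda^*$ and output $x_i(t_j)$, $i\in\cN_j$.
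\end{enumerate}

\subsection{Computational aspects}
\label{sec_comput}

We store a piecewise linear function in \emph{list form},
\begin{equation*}
h(t)=c+\sigma t+\sum_{r=1}^kd_r(t-\tau_r)^+,
\end{equation*}
where the $k$ \emph{breakpoints} $\tau_r$ need not be sorted or distinct. For $\tau\in\RR$, two truncations of $h$ can be formed in $O(k+1)$ time:
\begin{itemize}
\item $h^{\le\tau}$ arises by deleting the terms with $\tau_r\ge\tau$. It agrees with $h$ on $(-\infty,\tau]$.
\item $h^{\ge\tau}$ arises by replacing the terms with $\tau_r\le\tau$ by $d_r(t-\tau_r)$ and absorbing them into $c+\sigma t$. It agrees with $h$ on $[\tau,\infty)$.
\end{itemize}
Each truncation continues past $\tau$ without any change of slope, so all its slopes are slopes of $h$.

A \emph{median} of a list of $k\ge1$ numbers is an entry $\tau$ such that at least $k/2$ entries are $\le\tau$ and at least $k/2$ are $\ge\tau$. One can be found in $O(k)$ time \cite{Blum1973}. This yields the familiar breakpoint search (cf.\ \cite{Brucker1984,Kiwiel2008}).

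\begin{lemma}
\label{lemma_root}
Let $h$ be nondecreasing and in list form with $k$ breakpoints. If $h$ attains the value $\rho$, then a solution to $h(t)=\rho$ can be found in $O(k+1)$ time.
\end{lemma}
\begin{proof}
For $k=0$, the equation is linear. Otherwise, evaluate $h$ at a median $\tau$ of its breakpoints and stop if $h(\tau)=\rho$. If $h(\tau)>\rho$, continue with $h^{\le\tau}$. This preserves the set of solutions, since both functions are nondecreasing, agree up to $\tau$, and exceed $\rho$ from $\tau$ on. If $h(\tau)<\rho$, continue symmetrically with $h^{\ge\tau}$. An iteration takes $O(k)$ time and at least halves $k$.
\end{proof}

For $p\le q$, we have
\begin{equation*}
\clip\left(\frac{t-b_i}{a_i};\,p,q\right)=p+\frac1{a_i}(t-a_ip-b_i)^+-\frac1{a_i}(t-a_iq-b_i)^+.
\end{equation*}
Hence $\sum_{i\in\cN_j}\xi_i$, $y_j$, and $\varphi_j$ can be written in list form with $2n_j$ breakpoints in $O(n_j)$ time. By Lemma~\ref{lemma_root}, Steps~1 and~3 take $O(n)$ time in total.

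\section{Two algorithms for Problem \Prob}
\label{sec_alg}

Only Step~2 is left. Section~\ref{sec_sort} carries it out by writing down $G$, which completes the proof of the main result of \cite{SGH2020}. Section~\ref{sec_linear} obtains the stronger bound by only evaluating $G$.

\subsection{An $O(n\log n)$ time algorithm based on sorting within subsets}
\label{sec_sort}

Fix $j\in\cM$, sort the breakpoints of $y_j$, and merge equal ones to obtain $\tau_1<\dots<\tau_k$ with $k\le2n_j$. Up to $\tau_1$, the function $y_j$ equals $L_j$ and has slope $\sigma_0=0$. One pass through the sorted list gives its slope $\sigma_r=\sigma_{r-1}+d_r$ just after each $\tau_r$ and the values $y_j(\tau_{r+1})=y_j(\tau_r)+\sigma_r(\tau_{r+1}-\tau_r)$, and thus all values $\varphi_j(\tau_r)$. By Lemma~\ref{lemma_shear},
\begin{equation}
\label{eq_g}
g_j(\lambda)=L_j+\sum_{r=1}^k\left(\frac{\sigma_r}{1+w_j\sigma_r}-\frac{\sigma_{r-1}}{1+w_j\sigma_{r-1}}\right)\big(\lambda-\varphi_j(\tau_r)\big)^+.
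\end{equation}
This leads to Algorithm~\ref{alg_sort}.

\begin{algorithm}[ht!]
\caption{Sorting within subsets.}
\label{alg_sort}
\begin{algorithmic}[1]
\STATE Carry out Step~1
\STATE For each $j\in\cM$, sort the breakpoints of $y_j$ and compute the list form~\eqref{eq_g} of $g_j$
\STATE Concatenate these into a list form of $G$ and solve $G(\lambda^*)=R$ by Lemma~\ref{lemma_root}
\STATE Carry out Step~3
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th_sort}
For every strictly convex instance of Problem \Prob, Algorithm~\ref{alg_sort} finds the optimal solution or detects infeasibility in $O(n+\sum_{j=1}^mn_j\log n_j)$ time. This is $O(n\log n)$ in general, and $O(n\log C)$ if all subsets have size at most $C$, where $C\ge2$.
\end{theorem}
\begin{proof}
Correctness was shown in Section~\ref{sec_outline}. Line~2 takes $O(n_j+n_j\log n_j)$ time for subset $j$. The resulting list for $G$ has at most $2n$ breakpoints, so Line~3 takes $O(n)$ time, as do Lines~1 and~4.
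\end{proof}

\subsection{An $O(n)$ time algorithm based on nested median search}
\label{sec_linear}

Sorting can be avoided because a single value of $g_j$ requires only one call to Lemma~\ref{lemma_root}. Algorithm~\ref{alg_linear} uses such values to truncate working copies of the functions $y_j$. In Lines~2--13, the symbols $y_j$, $\varphi_j$, $g_j$, and $G$ refer to the current copies, and $k_j$ is the number of breakpoints in the list of $y_j$. The set $\cJ$ contains the indices with $k_j\ge1$. All other functions $g_j$ are affine, and their sum is stored as one affine function $E$.

\begin{algorithm}[ht!]
\caption{Nested median search.}
\label{alg_linear}
\begin{algorithmic}[1]
\STATE Carry out Step~1, copy the functions $y_j$, and set $\cJ:=\cM$ and $E:=0$
\WHILE{$\cJ\ne\emptyset$}
\STATE For $j\in\cJ$, let $\theta_j$ be a median of the breakpoints of $y_j$ and set $\lambda_j:=\varphi_j(\theta_j)$
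\STATE Let $\hat\lambda$ be a median of the list that contains $k_j$ copies of $\lambda_j$ for each $j\in\cJ$
\STATE Compute $G(\hat\lambda)=E(\hat\lambda)+\sum_{j\in\cJ}y_j(\varphi_j^{-1}(\hat\lambda))$; if it equals $R$, set $\lambda^*:=\hat\lambda$ and go to Line~14
\IF{$G(\hat\lambda)>R$}
\STATE Replace $y_j$ by $y_j^{\le\theta_j}$ for all $j\in\cJ$ with $\lambda_j\ge\hat\lambda$
\ELSE
\STATE Replace $y_j$ by $y_j^{\ge\theta_j}$ for all $j\in\cJ$ with $\lambda_j\le\hat\lambda$
\ENDIF
\STATE For each $j\in\cJ$ with $k_j=0$, add $g_j$, given by~\eqref{eq_piece}, to $E$ and remove $j$ from $\cJ$
\ENDWHILE
\STATE Solve the linear equation $E(\lambda^*)=R$
\STATE Carry out Step~3 with the original functions $y_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th_linear}
For every strictly convex instance of Problem \Prob, Algorithm~\ref{alg_linear} finds the optimal solution or detects infeasibility in $O(n)$ time.
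\end{theorem}
\begin{proof}
Truncation creates no new slopes, so Lemma~\ref{lemma_shear} applies to the working copies at all times. For correctness, it suffices to show that an iteration preserves the set of solutions to $G(\lambda)=R$. Let $G(\hat\lambda)>R$; the other case is symmetric. If $y_j$ is truncated, then $y_j$ and $\varphi_j$ stay the same on $(-\infty,\theta_j]$. Hence $g_j$ stays the same on $(-\infty,\lambda_j]$, which contains $(-\infty,\hat\lambda]$. The old and the new $G$ are therefore nondecreasing, agree up to $\hat\lambda$, and exceed $R$ from $\hat\lambda$ on. So they attain $R$ at the same points.

For the running time, let $k:=\sum_{j\in\cJ}k_j$ at the start of an iteration, and note that $|\cJ|\le k$. Lemma~\ref{lemma_root} gives $\varphi_j^{-1}(\hat\lambda)$ in $O(k_j)$ time for $j\in\cJ$, so the iteration takes $O(k)$ time. By the choice of $\hat\lambda$, the truncated functions together hold at least $k/2$ breakpoints, and each of them loses at least half of its own. Thus at most $3k/4$ breakpoints remain. Since initially $k=2n$, the loop takes $O(n)$ time, as do Steps~1 and~3.
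\end{proof}

Theorem~\ref{th_linear} contains both continuous linear-time cases of \cite[Theorems~3 and~4]{SGH2020}, namely a fixed subset size and $w=0$.

\section{Concluding remarks}
\label{sec_concl}

In terms of local prices, the complexity of Problem \Prob{} follows from a sign check (Lemma~\ref{lemma_opt}), a slope computation (Lemma~\ref{lemma_shear}), and a standard median search (Lemma~\ref{lemma_root}). The argument is the same for positive and negative weights. It needs neither Slater's condition nor a unique multiplier, and it allows coinciding bounds and breakpoints.

Our results are worst-case bounds for continuous variables. We have not run experiments and make no claim that the linear-time algorithm is faster in practice. We also do not treat the integer version, for which \cite{SGH2020} gives a linear-time algorithm when $w=0$ and conjectures strongly polynomial solvability for all strictly convex instances. A natural next question is how far local prices carry over to the laminar families of subsets suggested there.

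\end{document}
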